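# A complexity dichotomy for board packing with identical rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the board packing problem with an unlimited supply of identical rectangles of fixed size h × w and fixed integer cost c > 0. The gains on the board come from a fixed nonempty set S of integers. Rectangles may overlap, but they may not be rotated or leave the board. Abraham, Dosa, Hvattum, Olaj and Tuza proved NP-completeness for c = 1 and a few particular choices of h, w and S. We determine the complexity for every choice of the four parameters. The problem is solvable in polynomial time if min(h, w) = 1, if every gain is at most c/(hw), if every gain is at least c, or if |S| = 1. In all other cases it is NP-complete. The proof also shows that it is NP-complete to decide whether a partially specified permutation can be completed to a Baxter permutation.

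*Keywords:* Combinatorial optimization; Board packing; Covering; NP-completeness; Baxter permutations

## 1. Introduction

Consider a board of m × n cells, each carrying an integer gain. Rectangles can be bought and placed on it, aligned with the grid and without rotation. They must stay inside the board, and they may overlap. The profit is the total gain of the covered cells, each counted once, minus the cost of the rectangles. Maximizing the profit is the *board packing problem* of Abraham, Dosa, Hvattum, Olaj, & Tuza (2023).

Their main theorem concerns identical rectangles of cost 1. It gives NP-completeness for sizes 2 × 2 and 3 × 3 with gains in {0, 1}, and for sizes 2 × 3 and 3 × 2 with gains in {−1, 0, 1}. In this paper we classify all sizes, all gain sets and all positive integer costs.

Geometric covering and packing form one line of related research. With unit cost and gains in {0, 1}, the task amounts to covering a point set with the fewest rectangles. Fowler, Paterson, & Tanimoto (1981) proved NP-completeness for covering points with equal squares, and for packing equal squares into a polygon with holes. Aupperle, Conn, Keil, & O'Rourke (1988) proved hardness of covering an orthogonal polygon with holes by squares lying inside it. Abrahamsen & Stade (2024) showed that packing and covering with 2 × 2 squares remain hard in polygons without holes. Recently, Cloutier et al. (2026) classified, for all h and w, the different problem of covering the edges of a grid graph by boundaries of h × w rectangles.

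Read as board packing, the constructions for points and polygons need cells of gain zero or of prohibitively negative gain to separate their gadgets. A general gain set offers neither. For instance, take 2 × 2 squares, gains in {1000, 1001} and cost 2500. Every placement is then profitable on its own, and an optimal solution covers almost the entire board. Our result shows that for this size and gain set the problem is NP-complete whenever 1001 ≤ c ≤ 4003, and polynomial for every other positive cost. Table 1 summarizes the comparison.

**Table 1.** NP-complete cases of board packing with identical rectangles.

| Source | Size | Cost | Gain set S |
|---|---|---|---|
| Abraham et al. (2023) | 2 × 2, 3 × 3 | 1 | {0, 1} |
| Abraham et al. (2023) | 2 × 3, 3 × 2 | 1 | {−1, 0, 1} |
| This paper | all h, w ≥ 2 | all c ≥ 1 | at least two values, some value below c, and some value above c/(hw) |

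A second line of related research comes from enumerative combinatorics. Canary (2010) showed that Baxter permutations correspond to a special class of domino tilings of Aztec diamonds. In our setting this correspondence describes the optimal solutions on certain boards of constant gain. We combine it with a hardness proof for completing Baxter permutations, a result that we have not found in the literature.

Section 2 states the classification and passes from h × w rectangles to 2 × 2 squares. Section 3 contains the hardness proofs, and Section 4 treats the polynomial cases. Section 5 closes the paper.

## 2. The classification

Let h, w, c be positive integers and let S be a nonempty set of integers. None of these is part of the input.

**BoardPacking(h, w; c; S)** (BP(h, w; c; S))

*Input:* An m × n board whose entries are assumed to lie in S, and an integer g.

*Question:* Can a profit of at least g be obtained with h × w rectangles of cost c each?

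For c = 1 this is the problem BP(h, w; S) of Abraham et al. (2023). Their limit of mn rectangles is no restriction, since repeating a placement never helps. For the same reason the problem belongs to NP.

**Theorem 1.** *BP(h, w; c; S) is solvable in polynomial time if one of the following holds:*

- (a) *min(h, w) = 1;*
- (b) *hw·s ≤ c for all s ∈ S;*
- (c) *s ≥ c for all s ∈ S;*
- (d) *|S| = 1.*

*Otherwise it is NP-complete, and its optimization version is NP-hard.*

In particular, the unit-cost problem is NP-complete if h, w ≥ 2 and S contains both a positive and a nonpositive integer, and it is polynomial otherwise.

We divide the hardness statement into three parts.

**Theorem 2.** *Let h, w ≥ 2, c ≥ 1 and a > b be integers. Then BP(h, w; c; {a, b}) is NP-complete in each of the following cases:*

- (i) *b ≤ 0 and c ≤ a;*
- (ii) *(hw − 1)a ≤ c < hwa;*
- (iii) *a < c < (hw − 1)a, or 0 < b < c ≤ a.*

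If none of (a)–(d) holds, then h, w ≥ 2 and S contains elements a > b with b < c < hwa. One of (i)–(iii) applies to them. Hence Theorem 2 gives the hardness part of Theorem 1.

### 2.1. Reduction to squares

From now on, *square* means a 2 × 2 block of cells. Rows are numbered downward and columns to the right. A cell is *odd* if both of its coordinates are odd, *even* if both are even, and *mixed* otherwise. Every square contains one odd cell, one even cell and two mixed cells. Seen from any one of its cells, a square *points* up or down, and also left or right, according to where its other cells lie.

Write h = h₁ + h₂ and w = w₁ + w₂ with positive integers. To *inflate* a board, replace each odd-numbered row by h₁ copies and each even-numbered row by h₂ copies, and treat the columns likewise with w₁ and w₂. A cell z becomes a block of λ(z) cells. Its *weighted gain* G(z) is λ(z) times its gain. The values of λ on any square add up to hw.

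**Lemma 3.** *The maximum profit of h × w rectangles on the inflated board equals the maximum profit of squares of cost c on the original board with the weighted gains.*

*Proof.* Each square inflates to an h × w rectangle, which gives one inequality.

For the other, take a family of rectangles on the inflated board. Choose independently and uniformly one of the h₁ offsets, to be used in all odd row blocks, and one of the h₂ offsets, to be used in all even row blocks. Do the same for the columns. This selects a uniformly distributed representative in the block of each original cell.

Any h consecutive rows contain exactly two selected rows, and these belong to consecutive blocks. The analogous statement holds for columns. Thus the representatives in a rectangle form a square of the original board. In the resulting family of squares, a cell is covered exactly when its representative was covered. The expected weighted profit is therefore the profit of the given rectangles. □

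So we may work with squares and weighted gains, and we are free to choose h₁ and w₁. The next lemma is complementary slackness for this problem.

**Lemma 4.** *Suppose that the cells have prices π(z), with 0 ≤ π(z) ≤ G(z), that add up to c on every square. Then no profit exceeds T = Σ_z (G(z) − π(z)). A family attains T if and only if π(z) = G(z) on every uncovered cell and π(z) = 0 on every cell covered more than once.*

*Proof.* Charge the cost of each square to its cells according to π. An uncovered cell contributes 0 to the profit. A cell covered μ ≥ 1 times contributes G(z) − μπ(z). Both quantities are at most G(z) − π(z), with equality under the stated conditions. □

## 3. NP-completeness of Board Packing

### Proof of (i)

We reduce from Monotone 3-SAT (Garey & Johnson, 1979), in which each clause has only positive or only negative literals. Repeating literals if necessary, let Φ have p clauses of exactly three literals each. List the positive clauses first.

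We construct a set P of cells and a subset H of *hubs*, no two of which lie in a common square, with the following properties:

1. If Φ is satisfiable, then P is exactly the union of |H| squares.
2. If P is contained in a union of at most |H| squares, then Φ is satisfiable.

These properties suffice. Take a board containing P, give gain a to P and gain b to all other cells, and let h₁ = w₁ = 1. Every cell of P has weighted gain at least c. Hence k squares that miss u cells of P have profit at most G(P) − c(k + u), and P can then be covered by k + u squares. So the profit G(P) − c|H| can be reached if and only if Φ is satisfiable.

The construction uses crossing wires in the tradition of Fowler et al. (1981). It also uses extra squares, called *pads*, each with one hub. They play a role similar to the insulating rectangles of Cloutier et al. (2026). We write z → z′ for the pad with hub z and diagonally opposite cell z′.

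Assign row Y = 8v to the v-th variable, and column X = 8t to the t-th literal occurrence, for 1 ≤ t ≤ 3p. Let P be the union of the following pieces.

- *Variable strips.* For each variable row Y, take {Y, Y+1} × [4, 24p+4]. Its hubs are its cells (Y, x) with x even.
- *Literal strips.* For an occurrence in column X of the variable in row Y, take [1, Y−1] × {X, X+ε}. Here ε = −1 for the middle literal of a clause and ε = 1 for the other two. Its hubs are its cells (y, X) with y even. We call (2, X) its *top hub* and the variable hub (Y, X) its *terminal*. A hub shared by the literal strip and a variable strip is a *crossing*.
- *Pads at a crossing* (y, X). Take (y+2α, X+2β) → (y+α, X+β) for all α, β ∈ {−1, 1}.
- *Pads at a terminal* (Y, X). Take (Y−2, X+2β) → (Y−1, X+β) for β = ±1, and (Y+2, X−δ) → (Y+1, X). Here δ = 1 for a positive literal and δ = −1 for a negative one.
- *Clauses.* Measure columns from the middle literal of the clause, so that its top hubs are (2, −8), (2, 0) and (2, 8). Take {1, 2} × [−7, −1] and {0, 1} × [−1, 9], with the eight *arm hubs*

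  (2, −6), (2, −4), (2, −2), (0, 0), (0, 2), (0, 4), (0, 6), (0, 8).

  Add the pads (0, −9) → (1, −8), (−1, −2) → (0, −1) and (−1, 10) → (0, 9). The nine cells (1, x) with x odd and −7 ≤ x ≤ 9 are the *clause cells*.

All hubs are even cells, except for the three pad hubs of each clause and the lower pad hub of each terminal. None of these exceptions is adjacent to another hub, even diagonally. Thus no square contains two hubs.

*Property 1.* Fix a satisfying assignment. Use all pads, and one square at each remaining hub as follows.

- Hubs of a variable strip point left if the variable is true and right otherwise, except that the two end hubs point inward. Those that are not crossings or terminals point down.
- Hubs of a literal strip, together with its terminal, point up if the literal is true and down otherwise. Those not in a variable row point toward column X + ε.
- In each clause choose a true literal. Its top hub covers a clause cell (1, x₀) with x₀ ∈ {−7, −1, 9}. The arm hubs point vertically toward row 1 and horizontally away from x₀.

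All these squares lie in P. We check that they cover it.

Row Y of a variable strip is covered, and row Y + 1 would be covered if all its hubs pointed down. A crossing that points up misses two cells of row Y + 1. One is in a pad, and the other is covered by the next hub below. A terminal that points up misses (Y+1, X) and (Y+1, X−δ), which are in its lower pad.

In a literal strip, column X is covered from row 2 on. For y ≥ 2, the cell (y, X+ε) is covered together with (y, X), unless it lies in a variable row or a pad, where it is covered anyway.

In a clause, the arm hubs cover the eight clause cells other than (1, x₀). They miss at most column x₀ of the two clause pieces. The cells (2, −7) and (2, −1) are always covered by top hubs, while (0, −1), (0, 9) and (1, −8) lie in pads. This accounts for all remaining cells of P.

*Property 2.* In a cover by at most |H| squares, each square contains exactly one hub and each hub lies in exactly one square. So a cell that is not a hub must be covered from a neighboring hub.

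An arm hub covers at most one of the nine clause cells, and no pad hub is adjacent to one. Hence some top hub of each clause points up. A cell (y, X) of the corresponding literal strip, with y ≥ 3 odd, is adjacent only to the hubs (y±1, X). By induction along the strip, its terminal points up too. Call such an occurrence *selected*.

Let (Y, X) be the terminal of a selected positive occurrence. The only other hub adjacent to (Y+1, X+1) is (Y, X+2), which must therefore point left. A cell (Y, x) with x odd is adjacent only to the hubs (Y, x±1). Hence all hubs of row Y to the right of the terminal point left. Symmetrically, all hubs of row Y to the left of a selected negative terminal point right.

Positive occurrences lie at least eight columns to the left of negative ones. So no variable is selected with both signs, and making the selected literals true satisfies Φ. □

### Proof of (ii)

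On a (2m+1) × (2n+1) board, a *perfect packing* is a family of mn disjoint squares, one for each even cell. We first show that it suffices to prove the following.

**Proposition 5.** *It is NP-complete to decide whether a (2m+1) × (2n+1) board has a perfect packing that avoids a given set B of cells.*

Take h₂ = w₂ = 1, and initially give gain a to every cell. Put π = G on odd and mixed cells, and π = c − (hw−1)a on even cells. The latter price lies in [0, a). By Lemma 4, every perfect packing attains T. Conversely, a family attaining T covers every even cell and covers no other cell twice. Keeping one square per even cell leaves a perfect packing.

Now lower the gains on B to b. This strictly decreases the profit of every family that meets B, and leaves the other profits unchanged. So T remains attainable exactly when a perfect packing avoids B.

*Proof of Proposition 5.* Following the reference-center viewpoint of Abrahamsen & Stade (2024), we describe each square by the directions in which it points from its even cell (2i, 2j).

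Horizontal neighbors are disjoint exactly when, for each i, the first rᵢ squares point left and the others point right, where 0 ≤ rᵢ ≤ n. Vertical neighbors are disjoint exactly when, for each j, the first uⱼ squares point up and the others point down, where 0 ≤ uⱼ ≤ m.

Call (rᵢ, rᵢ₊₁) *step i* of the sequence r, and say that it *skips* the integers strictly between its two values. Use the same terms for u. Two diagonal neighbors overlap at (2i+1, 2j+1) exactly when

rᵢ < j < rᵢ₊₁ and uⱼ < i < uⱼ₊₁, or rᵢ > j > rᵢ₊₁ and uⱼ > i > uⱼ₊₁.

We call this a *conflict at (i, j)*. Perfect packings correspond to pairs (r, u) without conflicts.

The only uncovered cell of row 2i is (2i, 2rᵢ+1), and that of column 2j is (2uⱼ+1, 2j). We can therefore prescribe any entries of r and u by putting cells into B. It remains to show that filling in the other, *free* entries without a conflict is NP-hard.

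De Berg & Khosravi (2012) proved that satisfiability is NP-complete for monotone formulas with at most three literals per clause, given together with a crossing-free drawing of the following kind. Variables are disjoint segments on a horizontal line. Positive clauses are horizontal segments above the line, and negative clauses are horizontal segments below it. Vertical *legs* join each clause to its variables.

We may assume that every variable occurs. By stretching the two half-planes separately in the horizontal direction, we put the positive legs of each variable to the left of its negative legs. We then perturb the horizontal segments to distinct heights. A leg still meets only its own clause and its own variable.

*Construction.* The sequence r has one *run* of consecutive entries for each horizontal segment, in order from top to bottom. A variable run has two steps, and the run of a clause with d legs has d steps. Let I be the set of indices of all steps within these runs. The sequence u has one run of two steps for each leg, in order from left to right.

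The first and last entries of every run are prescribed, and its inner entries are free. Each run of u is followed by |I| prescribed filler entries. Since |I| depends only on the formula, this determines n. Each run of r is followed by n prescribed filler entries, which determines m.

We name a variable by the index i of its free entry, so its steps are i−1 and i. A leg is named by its free index j in the same way. The ends of the runs receive the following values.

| Run | First value | Last value |
|---|---|---|
| Horizontal segment with leftmost leg j′ and rightmost leg j″ | j′ − 2 | j″ + 1 |
| Positive leg of variable i | (first step of its clause) − 1 | i |
| Negative leg of variable i | i − 1 | (last step of its clause) + 1 |

Choose the fillers of r so that every step outside the runs changes the value by at most 1. Choose the fillers of u so that no step outside the runs skips an element of I. To do this, visit in order the elements of I between the last value of one run and the first value of the next, repeating values as needed. Conflicts can now occur only between a run of r and a run of u.

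*From sequences to an assignment.* Suppose there is no conflict. A clause with d legs has only d − 1 free entries. So it has a leg j such that neither j − 1 nor j occurs in its run. Select one such leg.

Some step i′ of the clause increases and skips both j − 1 and j. Moreover uⱼ₋₁ < i′ < uⱼ₊₁. If uⱼ > i′ there is a conflict at (i′, j−1), and if uⱼ < i′ there is one at (i′, j). Hence uⱼ = i′.

Let i be the variable of this leg. If the leg is positive, then uⱼ < i−1 < uⱼ₊₁ and rᵢ₋₁ < j, so rᵢ ≤ j. If it is negative, then uⱼ₋₁ < i < uⱼ and j−1 < rᵢ₊₁, so rᵢ ≥ j−1. The index of a negative leg of i exceeds that of a positive leg of i by at least 3. Thus no variable is selected with both signs, and the formula is satisfiable.

*From an assignment to sequences.* Fix a satisfying assignment and select a leg with a true literal in each clause. Fill in the free entries as follows.

- Put rᵢ = rᵢ₋₁ for a true variable i, and rᵢ = rᵢ₊₁ for a false one.
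- For an unselected leg j of variable i, put uⱼ = i−1 if it is positive and uⱼ = i if it is negative. Only one of its steps skips anything, namely step j−1 or step j, respectively.
- In each clause, use the indices of these steps of its unselected legs as the free entries, in increasing order.
- For a selected leg j, one step i′ of its clause skips both j−1 and j. Put uⱼ = i′.

All runs are nondecreasing. By the choice of their end values, a horizontal segment and a leg can conflict only if they meet in the drawing.

An unselected leg skips neither step of its variable, and its clause does not skip its only skipping step. A selected leg does not skip i′, so it has no conflict with its clause. If it is positive, its variable changes value only at step i, which the leg does not skip. If it is negative, the same holds with step i−1. Hence there is no conflict. This proves Proposition 5 and part (ii). □

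### Proof of (iii)

We draw a permutation σ of {1, …, N} as the points (i, σ(i)), with i as the row. For each step σ(i) → σ(i+1), list the values strictly between its ends, in order from σ(i) toward σ(i+1). A listed value is *earlier* if its row is less than i, and *later* if its row is greater than i + 1. The permutation is *Baxter* if

(∗) no step lists a later value before an earlier one.

This is the usual definition by avoidance of the patterns 2-41-3 and 3-14-2.

Call a family of squares on a (2N−1) × (2N−1) board *balanced* if it covers every odd cell at most once, every mixed cell exactly once, and every even cell at least once. Write ⟨i, j⟩ for the odd cell (2i−1, 2j−1). The next lemma restates the theorem of Canary (2010), with the mixed cells playing the role of the Aztec diamond. We include a direct proof.

**Lemma 6.** *The sets of cells left uncovered by balanced families are exactly the sets {⟨i, σ(i)⟩ : 1 ≤ i ≤ N} with σ a Baxter permutation.*

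*Proof.* Row 2i−1 has N odd cells and N−1 mixed cells, and a square meeting this row contains one of each. The conditions on odd and mixed cells therefore leave exactly one odd cell of the row uncovered. They also force the squares at the other odd cells to point horizontally toward it. The same holds for columns. So the uncovered odd cells form a permutation σ. Conversely, these pointing rules turn any permutation into a family satisfying the conditions on odd and mixed cells.

The even cell (2i, 2j) is covered

- from ⟨i, j⟩ exactly when σ(i) > j and σ⁻¹(j) > i;
- from ⟨i, j+1⟩ exactly when σ(i) ≤ j and σ⁻¹(j+1) > i;
- from ⟨i+1, j⟩ exactly when σ(i+1) > j and σ⁻¹(j) ≤ i;
- from ⟨i+1, j+1⟩ exactly when σ(i+1) ≤ j and σ⁻¹(j+1) ≤ i.

All four possibilities fail precisely when

σ(i) > j ≥ σ(i+1) and σ⁻¹(j) ≤ i < σ⁻¹(j+1), or

σ(i) ≤ j < σ(i+1) and σ⁻¹(j+1) ≤ i < σ⁻¹(j).

This says that the step σ(i) → σ(i+1) lists both j and j+1, with the one listed first being later and the other earlier. Such a pair (i, j) exists if and only if (∗) fails. □

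**Proposition 7.** *Given N in unary and the values σ(i) for some of the indices i, it is NP-complete to decide whether σ can be completed to a Baxter permutation of {1, …, N}.*

We first derive (iii) from this proposition, using the (2N−1) × (2N−1) board.

Suppose a < c < (hw−1)a. Move the pair (h₁, w₁) from (1, 1) to (h−1, w−1), increasing one coordinate by 1 at a time. Take the last pair with h₁w₁a < c. Then

h₁w₁a < c < (h₁w₁ + h₁w₂ + h₂w₁)a.

For the final pair, the second inequality is our assumption. For any other pair it follows from c ≤ (h₁w₁ + max(h₁, w₁))a.

Give gain a to all cells. Put π = G on odd cells, π = 0 on even cells, and π = θG on mixed cells, where θ ∈ (0, 1) makes the prices on a square add up to c. By Lemma 4, the families attaining T are exactly the balanced ones. Now lower the gain to b on the prescribed cells ⟨i, σ(i)⟩. The value T remains attainable exactly when a balanced family avoids these cells. By Lemma 6, this means that a Baxter completion exists.

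Suppose next that 0 < b < c ≤ a, and take h₁ = w₁ = 1. Give gain b to ⟨i, j⟩ if σ(i) is unspecified or is prescribed to be j. Give gain a to all other cells. Put π = b on odd cells, π = 0 on even cells, and π = θG on mixed cells, where

θ = (c − b)/((h + w − 2)a) ∈ (0, 1).

By Lemma 4, T is attained exactly by the balanced families whose uncovered cells all have gain b. These again correspond to the Baxter completions.

It remains to prove Proposition 7. Its only gadget is the partial permutation

τ = (9, 7, 1, ·, 6, ·, 2, 5, 10, ·, ·, 12)

on rows and columns 1, …, 12, where dots denote free entries.

**Lemma 8.** *The partial permutation τ has no Baxter completion. After adding one row, numbered 0 or 13, and one column, numbered 0 or 13, it has a Baxter completion if and only if they are not both numbered 13.*

*Proof.* Suppose σ is a completion with nothing added, or with row 13 and column 13 added. The free values are among 3, 4, 8, 11, 13. If σ(4) ≥ 8, the step 1 → σ(4) lists the later value 6 before the earlier value 7. So σ(4) ∈ {3, 4}. The step 5 → 10 lists 8 before the earlier value 9, so 8 is earlier too, which forces σ(6) = 8. But then the step 8 → 2 lists the later value 5 before the earlier value σ(4), a contradiction.

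The other three cases have the following completions.

| Rows | Columns | Completion |
|---|---|---|
| 0–12 | 0–12 | 8, 9, 7, 1, 3, 6, 4, 2, 5, 10, 11, 0, 12 |
| 0–12 | 1–13 | 8, 9, 7, 1, 3, 6, 4, 2, 5, 10, 11, 13, 12 |
| 1–13 | 0–12 | 9, 7, 1, 0, 6, 8, 2, 5, 10, 4, 3, 12, 11 |

The only steps that list both earlier and later values are 0 → 6, 8 → 2 and 3 → 12 in the last line. Their earlier values are {1}, {7, 6} and {4, …, 10}, respectively, and these are listed first. □

We also use two standard facts that follow directly from (∗). First, a set of points of a Baxter permutation that occupies consecutive rows and consecutive columns is itself Baxter. Second, replacing each point of a Baxter permutation by a nonempty Baxter block gives a Baxter permutation. Indeed, a step between two blocks lists values of the first block, which are earlier, then whole blocks in their original order, and finally values of the second block, which are later.

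*Proof of Proposition 7.* We reduce from Balanced Complete Bipartite Subgraph (Garey & Johnson, 1979, problem GT24). This NP-complete problem asks whether a bipartite graph has k vertices in each class such that all k² pairs between them are edges. By adding isolated vertices we may assume that both classes have size ν ≥ 2 and that 1 ≤ k ≤ ν. Put K = ν + 2 and label each class by 2, …, K−1.

For 1 ≤ p, q ≤ K, let s(p, q) = 13 if p is a vertex of the first class, q is a vertex of the second, and they are not adjacent. Otherwise let s(p, q) = 1. Put

α(K) = β(1) = k, α(1) = β(K) = ν − k,

and let α and β equal 1 on 2, …, K−1.

*Construction.* Divide the rows into consecutive blocks W₀, R₁, W₁, …, R_K, W_K, and the columns into consecutive blocks W′₀, C₁, W′₁, …, C_K, W′_K. Each W_p and each W′_q has size K + 1, and

|R_p| = α(p) + Σ_q s(p, q), |C_q| = β(q) + Σ_p s(p, q).

The total numbers of rows and columns agree, and they are O(ν²). We call R_p × C_q the *room* (p, q). We prescribe three kinds of points.

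- *Wall points.* For 0 ≤ p, q ≤ K, the point ω(p, q) lies in row K+1−q of W_p and column p+1 of W′_q. Thus W_p contains ω(p, K), …, ω(p, 0) from top to bottom, and W′_q contains ω(0, q), …, ω(K, q) from left to right.
- *Gadgets.* If s(p, q) = 13, put a copy of τ in room (p, q). Its row i is row i + 1 + Σ_{q′<q} s(p, q′) of R_p. Its column j is column j + 1 + Σ_{p′>p} s(p′, q) of C_q.
- *Anchors.* Put a point in the first row of R_{K−1} and the second column of C₁, and a point in the first row of R₂ and the second-last column of C₁. Put two points in C_K in the same way, using the last rows of R_{K−1} and R₂.

No two prescribed points share a row or a column.

*From a completion to a subgraph.* Consider a Baxter completion. Every point other than a wall point lies in a room. We make three observations.

First, as we go down R_p, the index q of the rooms visited never decreases. Otherwise some step moves left across a whole block W′_q. It then lists the later point ω(p, q) before the earlier point ω(p−1, q).

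Second, as we go right through C_q, the index p never increases. Otherwise, for some p, the block C_q has a point below W_p to the right of a point above W_p. The step ω(p, q) → ω(p, q−1) then violates (∗).

Third, no room is empty. If room (p, q) were empty, one of the steps from ω(p−1, 0) through R_p to ω(p, K) would jump to the right over C_q. The columns bordering C_q hold ω(K, q−1) and ω(0, q), and neither point is an end of this step. The former is later and the latter is earlier, which violates (∗).

By the first two observations, the points of each room occupy consecutive rows and consecutive columns, so they form a Baxter permutation. The first and last rows and columns of τ are prescribed. Hence the points of a gadget room occupy all twelve rows and all twelve columns of its copy of τ. By Lemma 8, there are at least 13 of them.

Consequently room (p, q) has s(p, q) + e(p, q) points, where e(p, q) ≥ 0. The matrix e has row sums α and column sums β. The anchors leave only one column to each of the four corner rooms, so e vanishes at the corners.

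It follows that exactly k vertices p have e(p, 1) = 1, and exactly k vertices q have e(K, q) = 1. Take such a p and such a q. All other entries of e in row p and column q are zero. If p and q were not adjacent, the points of room (p, q) would occupy rows 1, …, 13 and columns 1, …, 13 in the coordinates of its gadget. This contradicts Lemma 8. So the required complete bipartite subgraph exists.

*From a subgraph to a completion.* First form a *skeleton* consisting of the wall points and one point ρ(p, q) per room. Order the points ρ(p, q) by increasing q within each row block and by decreasing p within each column block. The skeleton has four kinds of steps.

- The step ω(p, q) → ω(p, q−1) lists ω(p−1, q), …, ω(0, q), then ρ(1, q), …, ρ(K, q), then ω(K, q−1), …, ω(p+1, q−1).
- The step ρ(p, q) → ρ(p, q+1) lists ρ(p−1, q), …, ρ(1, q), then ω(0, q), …, ω(K, q), then ρ(K, q+1), …, ρ(p+1, q+1).
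- The step ω(p−1, 0) → ρ(p, 1) lists only later points.
- The step ρ(p, K) → ω(p, K) lists only earlier points.

In the first two kinds, the first group is earlier, the middle group runs from top to bottom, and the last group is later. So the skeleton is Baxter.

Let U and V be the two sides of a complete bipartite subgraph, with |U| = |V| = k. For a vertex p of the first class, put e(p, 1) = 1 if p ∈ U, and e(p, K) = 1 otherwise. For a vertex q of the second class, put e(K, q) = 1 if q ∈ V, and e(1, q) = 1 otherwise. Let all other entries of e be zero.

Replace ρ(p, q) by a Baxter block of size s(p, q) + e(p, q), chosen as follows. In a gadget room, the block occupies rows 1, …, 13 of the gadget if p ∈ U, and rows 0, …, 12 otherwise. The same holds for its columns, according to whether q ∈ V. Since p and q are not adjacent, p ∈ U and q ∈ V do not both hold, so Lemma 8 supplies a block extending τ.

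Every other block has size 1 or 2 and contains at most one anchor, located at a corner. An increasing or a decreasing block fits there. The resulting permutation is Baxter and contains all prescribed points. This proves Proposition 7 and completes the proof of Theorem 2. □

## 4. The polynomial cases

We now prove the algorithmic part of Theorem 1. We may assume m ≥ h and n ≥ w, since otherwise the optimum is 0.

**Proof of (a).** By symmetry let h = 1, so that the rows are independent. Within a row, order the rectangles from left to right. The additional profit of a rectangle depends only on its own position and that of its predecessor. So the optimum is a longest path in an acyclic digraph on O(n) vertices. □

**Proof of (b).** Any k rectangles cover at most khw cells, each of gain at most c/(hw). The optimum is 0. □

**Proof of (c).** Adding a rectangle that contains an uncovered cell never decreases the profit. So some optimal solution covers the whole board. The minimum number of rectangles needed for this is ⌈m/h⌉⌈n/w⌉, because no rectangle contains two of the cells (1 + ih, 1 + jw). The optimum is the sum of all gains minus c⌈m/h⌉⌈n/w⌉. □

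**Proof of (d).** Let S = {a}. By (b) we may assume a > 0. Write m = ph + h₁ and n = qw + w₁ with 0 ≤ h₁ < h and 0 ≤ w₁ < w. By symmetry assume p ≤ q.

Partition the cells into hw classes by their row modulo h and their column modulo w. Every rectangle contains one cell of each class A. Hence k rectangles have profit at most

F(k) = a Σ_A min(k, |A|) − ck.

This function is piecewise linear and eventually decreasing. Its maximum is attained at 0 or at a class size, so at one of

k = 0, pq, pq + p, pq + q, (p+1)(q+1).

We show that the profit F(k) is achievable for each of these five values.

The board is the inflation of a (2p+1) × (2q+1) board, where we now allow h₁ or w₁ to be zero. Squares still inflate to h × w rectangles, and each class A is a copy of one of the four parity classes of the smaller board. It suffices to find k squares such that each parity class is either covered completely or has no cell covered twice.

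For k = pq take a perfect packing, and for k = (p+1)(q+1) cover the whole board. For the two middle values, use on the first 2p+1 columns the balanced family of the identity permutation from Lemma 6. It has p(p+1) squares. In each of the remaining q − p pairs of columns, place p disjoint squares on rows 1, …, 2p. This gives pq + p squares. Adding one square on the last two rows of each of these pairs gives pq + q squares. In both families the even-numbered rows are covered completely, and no cell of an odd-numbered row is covered twice.

The optimum is therefore the largest of the five values of F. This completes the proof of Theorem 1. □

## 5. Conclusions

We have classified board packing with one fixed rectangle size, one fixed positive integer cost and a fixed set of gains. Outside four polynomial cases, two gain values already make the problem NP-complete, even if both are positive and their ratio is close to 1. Two NP-complete problems of independent interest arose in the proof: finding a perfect packing of 2 × 2 squares in an odd-by-odd rectangle that avoids given cells, and completing a Baxter permutation.

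The classification does not cover zero cost, rotations, several rectangle types, or an input bound on the number of rectangles. These are natural next cases to study.
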